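# On concavity cuts and the surrogate dual with several constraints for convex maximization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Locatelli and Schoen proved that, when a convex function is maximized over a polytope and the $\gamma$-extensions are finite, a concavity cut is as strong as the best single surrogate constraint. We extend this comparison to any number $K$ of surrogate constraints. We use concavity cuts of order $t$, whose directions are attached to products of $t$ slack variables and are chosen by one convex program. For a seminorm objective, in every dimension $n$, the bound of order one is at most $2K-1$ times the surrogate dual bound. The bound of order $t\le K$ is at most $2K/t+O(\sqrt{K/t})$ times it. For fixed $K$ and $t$, no bound derived from $o(n^{t+1})$ $\gamma$-extensions can guarantee a factor below $2K/t-1$. For an arbitrary finite convex objective, the comparison holds for the gauge of the level set, with a necessary term accounting for its asymmetry.

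KEYWORDS: convex maximization, concavity cut, multiple surrogate constraints, Lewis position.

## 1 Introduction

A dual bound is often better understood once it has been compared with a bound that can be computed directly. We make such a comparison for the problem

$$\begin{aligned}\max\quad & f(\mathbf x)\\ &\mathbf A\mathbf x\le \mathbf b\\ &\mathbf x\ge \mathbf 0\end{aligned}\tag{1}$$

Here $f:\mathbb R^n\to\mathbb R$ is convex, $\mathbf A\in\mathbb R^{m\times n}$, $\mathbf b\ge\mathbf 0$, and the feasible set $P\ne\{\mathbf 0\}$ is bounded.

Building on Bricker [4], Locatelli and Schoen [8] compared Tuy's concavity cut [12] with the surrogate dual, in which $\mathbf A\mathbf x\le\mathbf b$ is replaced by one aggregated inequality. They showed that the two bounds are equivalent if the $\gamma$-extensions along the axes are finite, and that otherwise the surrogate dual may be strictly stronger.

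Glover [5] proposed keeping $K$ aggregated inequalities, and Müller et al. [9] found that this can strengthen the bound considerably. For $K\ge2$ the equivalence fails. As we show in Section 3, already for $K=2$ and a norm objective the surrogate dual is NP-hard to compute, and it can be arbitrarily better than Tuy's bound.

We prove that a quantitative form of the relation holds for every $K$ once the directions of the cut are optimized. Let $B_t$ be the bound given by the best cut of order $t$. It is the value of a convex program with $(n+m+1)^t$ directions, which involves neither $K$ nor any multipliers. Let $S_K$ be the surrogate dual bound with $K$ constraints. If $f$ is a seminorm, our main theorem gives

$$B_1\le(2K-1)\,S_K,\qquad B_t\le\left[1+2\left(1+\sqrt{\tfrac{K-1}{t}}\right)^2\right]S_K .$$

The first constant is optimal. The second is optimal up to a factor $1+O(\sqrt{t/K})$ for $t\le K$. The theorem itself is stated for every convex $f$, in terms of the gauge of a level set. For $K=t=1$ its proof returns the equivalence of [8].

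The bounds $B_t$ follow known constructions. Up to notation, $B_1$ is the linear decision rule bound of Selvi et al. [10], and multiplying constraints is the device of Handelman [6] and of Sherali and Adams [11]. Geometric guarantees for linear decision rules are given in [3]. The finite convergence of a closely related hierarchy is tied to products of simplices in [1]. Our contribution is the comparison with $S_K$, with constants independent of $n$ and $m$, and the matching lower bound. We know of no earlier result of this kind. The proof uses the position of a system of vectors introduced by Lewis [7] and a determinant inequality of Ball [2]; we prove both in the form needed.

Section 2 introduces the cuts and Section 3 the surrogate dual. Section 4 proves the relation between them and its optimality.

## 2 $\gamma$-extensions and concavity cuts of order $t$

Fix $\gamma>f(\mathbf 0)$. For a direction $\mathbf q\in\mathbb R^n$ put

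$$s(\mathbf q)=\sup\{\lambda\ge0: f(\lambda\mathbf q)\le\gamma\},\qquad g(\mathbf q)=1/s(\mathbf q),$$

with $1/\infty=0$. The number $s(\mathbf q)$ locates the $\gamma$-extension along $\mathbf q$, and $g$ is the gauge of the level set. Thus $g$ is finite, nonnegative and sublinear, and

$$f(\mathbf x)\le\gamma\iff g(\mathbf x)\le1 .$$

To prove that the value of (1) is at most $\gamma$, one must therefore prove $\max_Pg\le1$. All the bounds below are upper bounds on $\max_P g$. If $f$ is a seminorm we take $\gamma=1$, so that $g=f$ and they bound the value of (1) itself.

Tuy's cut uses the identity $\mathbf x=\sum_jx_j\mathbf e_j$ and yields the bound

$$T=\max_{\mathbf x\in P}\ \sum_{j=1}^n\frac{x_j}{s(\mathbf e_j)} .$$

Other identities can be used in the same way. Let $\sigma_0=1$, and let $\sigma_1,\dots,\sigma_{n+m}$ be the components of $(\mathbf x,\mathbf b-\mathbf A\mathbf x)$. For $J=(j_1,\dots,j_t)\in\{0,\dots,n+m\}^t$ write $\sigma_J=\sigma_{j_1}\cdots\sigma_{j_t}$. If $\mathbf x=\sum_J\sigma_J(\mathbf x)\mathbf q_J$ on $P$, then by sublinearity every $\mathbf x\in P$ with $f(\mathbf x)>\gamma$ satisfies

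$$\sum_J\frac{\sigma_J(\mathbf x)}{s(\mathbf q_J)}>1 .$$

We call this a *concavity cut of order $t$*. For $t=1$ it is linear. The associated bound is

$$\begin{aligned}B_t=\inf\quad&\beta\\ &\textstyle\sum_J\sigma_J(\mathbf x)\,(\mathbf q_J,r_J)=(\mathbf x,\beta)&&\forall\,\mathbf x\in P\\ &g(\mathbf q_J)\le r_J&&\forall\,J\end{aligned}\tag{2}$$

The first constraint is a polynomial identity on the affine hull of $P$, hence a finite system of linear equations. So (2) is a convex program.

Let $\mathcal H_t$ be the convex cone of all maps $\sum_J\sigma_J(\mathbf x)(\mathbf q_J,r_J)$ on $P$ with $g(\mathbf q_J)\le r_J$. Since $\sigma_0=1$, we have $\mathcal H_t\subseteq\mathcal H_{t+1}$. By Farkas' lemma, an affine function that is nonnegative on $P$ is a nonnegative combination of the $\sigma_j$. Hence

$$p_1(\mathbf x)\cdots p_t(\mathbf x)\,(\mathbf q,r)\in\mathcal H_t\tag{3}$$

whenever the $p_i$ are affine and nonnegative on $P$, and $g(\mathbf q)\le r$. It follows that

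$$\max_Pg\le\dots\le B_2\le B_1\le T .$$

## 3 Surrogate dual with $K$ constraints

For $\mathbf U\in\mathbb R_+^{K\times m}$ let

$$P_{\mathbf U}=\{\mathbf x\ge\mathbf 0:\mathbf U\mathbf A\mathbf x\le\mathbf U\mathbf b\}\supseteq P,$$

and define

$$S(\mathbf U)=\sup_{\mathbf x\in P_{\mathbf U}}g(\mathbf x),\qquad S^-(\mathbf U)=\sup_{\mathbf x\in P_{\mathbf U}}g(-\mathbf x),\qquad S_K=\inf_{\mathbf U}S(\mathbf U).$$

The surrogate problem $\sup_{P_{\mathbf U}}f$ has value at most $\gamma$ exactly when $S(\mathbf U)\le1$. In this notation, the equivalence of [8] says that, for finite extensions, $T\le1$ if and only if $S(\mathbf U)\le1$ for some $\mathbf U$ with one row. Two examples show what changes with two rows.

First, take $0<\varepsilon<1$ and

$$\begin{aligned}\max\quad&\max\{|x_1-x_2|/\varepsilon,\ |x_1+x_2|/2\}\\ &x_1-(1-\varepsilon)x_2\le\varepsilon\\ &x_2-(1-\varepsilon)x_1\le\varepsilon\\ &x_1,x_2\ge0\end{aligned}$$

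The vertices are $(0,0)$, $(\varepsilon,0)$, $(0,\varepsilon)$ and $(1,1)$. Thus $S_2=1$, while $T=2/\varepsilon$.

Second, take $f=\|\cdot\|_\infty$, $\mathbf A=\mathbf I$ and $\mathbf b>\mathbf 0$. Then

$$S(\mathbf U)=\max_j\ \min_{i:\,U_{ij}>0}\ (\mathbf U\mathbf b)_i/U_{ij}.$$

When this is finite, assign each $j$ to a minimizing row. The $b_j$ assigned to any one row sum to at most $S(\mathbf U)$. Conversely, if the rows are the incidence vectors of a partition, then $S(\mathbf U)$ is the largest of these sums. Computing $S_2$ therefore solves the NP-complete problem PARTITION. Unless P = NP, no bound computable in polynomial time always equals $S_2$.

We now describe $P_{\mathbf U}$ through its slack variables. The description also covers unbounded and lower-dimensional regions.

**Lemma 1** *Suppose that $S=S(\mathbf U)$ and $S^-=S^-(\mathbf U)$ are finite and that $B_1>0$. Then there exist a $k\times N$ matrix $\mathbf D$ of rank $k\le K-1$, with kernel $L$, an affine map $\tau:\mathbb R^n\to\mathbb R^N$, and linear maps $\ell:L\to\mathbb R$ and $\pi:L\to\mathbb R^n$, such that the cone $C=L\cap\mathbb R^N_+$ has the following properties.*

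1. *$C$ contains a strictly positive vector, $\ell>0$ on $C\setminus\{\mathbf 0\}$, and $\tau(P_{\mathbf U})=\{\mathbf w\in C:\ell(\mathbf w)=1\}$.*
2. *$g(\pi\mathbf w)\le S\,\ell(\mathbf w)$ and $g(-\pi\mathbf w)\le S^-\ell(\mathbf w)$ for all $\mathbf w\in C$.*
3. *The map $(\mathbf x-\pi\tau(\mathbf x),0)$ belongs to $\mathcal H_1$.*

**Proof.** Let $V$ be the affine hull of $P_{\mathbf U}$, which contains $\mathbf 0$. Let $W$ be the span of the recession cone of $P_{\mathbf U}$. Since $S$ and $S^-$ are finite, $g(\pm\mathbf r)=0$ for every recession direction $\mathbf r$. Hence $g$ vanishes on $W$ and is invariant under translations by $W$. Any affine map $\varphi:V\to W$ can be written as $\mathbf q_0+\sum_jx_j\mathbf q_j$ with all $\mathbf q_j\in W$, so that

$$(\varphi(\mathbf x),0)\in\mathcal H_1.\tag{4}$$

From the $n+K$ slacks of $P_{\mathbf U}$, discard those that vanish identically on $P_{\mathbf U}$ and those that are unbounded on it. Let $\tau$ collect the remaining $N$. Choose a recession direction $\mathbf r$ along which all unbounded slacks increase strictly. The other slacks are constant along $\mathbf r$. This has two consequences.

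- If $\mathbf x\in V$ and $\tau(\mathbf x)\ge\mathbf 0$, then $\mathbf x+\lambda\mathbf r\in P_{\mathbf U}$ for large $\lambda$. Thus $\tau(P_{\mathbf U})=\tau(V)\cap\mathbb R^N_+$.
- If $\mathbf x,\mathbf x'\in V$ and $\tau(\mathbf x)=\tau(\mathbf x')$, then $\mathbf x-\mathbf x'+\lambda\mathbf r$ is a recession direction for large $\lambda$. Thus $\mathbf x-\mathbf x'\in W$.

If $N=0$, then $V=W$ and (4) gives $B_1=0$. So $N\ge1$.

The set $\tau(P_{\mathbf U})$ is bounded and contains a strictly positive vector. Hence $\mathbf 0\notin\tau(V)$, and $\tau(V)$ is a hyperplane $\{\ell=1\}$ of its span $L$. If a nonzero $\mathbf w\in C$ had $\ell(\mathbf w)\le0$, then $\mathbf w-\ell(\mathbf w)\tau(\mathbf 0)$ would be a nonzero recession direction of $\tau(P_{\mathbf U})$. This proves property 1.

The full slack vector ranges over the solutions of $K$ linear equations. We obtain $\tau(V)$ by setting some coordinates to zero and eliminating others, so $\tau(V)$ is also defined by at most $K$ equations. Therefore $L$ has codimension $k\le K-1$.

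Finally, choose an affine right inverse $\tau(V)\to V$ of $\tau$, and extend it to a linear map $\pi$ on $L$. Then $\mathbf x-\pi\tau(\mathbf x)\in W$ for $\mathbf x\in V$. Property 2 follows from the invariance of $g$, and property 3 from (4). □

## 4 The relation between cuts of order $t$ and $K$ surrogate constraints

Put $\rho(1,t)=0$. For $K\ge2$, put $a=(K-1)/t$ and

$$\rho(K,t)=\min\left\{K-1,\ \ (1+\sqrt a)^2,\ \ 2a+2a(1+2a)\ln\Big(1+\frac1{2a}\Big)\right\}.$$

The last term tends to zero as $t/K\to\infty$.

**Theorem 1** *Let $K,t\ge1$, and let $\mathbf U\in\mathbb R_+^{K\times m}$ be such that $S(\mathbf U)$ and $S^-(\mathbf U)$ are finite. Then*

$$B_t\le S(\mathbf U)+\rho(K,t)\,\big[S(\mathbf U)+S^-(\mathbf U)\big].$$

The finiteness assumption holds whenever $P_{\mathbf U}$ is bounded. Since $P$ is bounded, some $\mathbf u\ge\mathbf 0$ has $\mathbf u^T\mathbf A>\mathbf 0$. Appending this row to any $\mathbf U$ enforces the assumption without increasing $S(\mathbf U)$.

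The directions of the cut will be the outcomes of a $t$-step process in the cone $C$ of Lemma 1. On average, each step adds $\tau(\mathbf x)$ to the current vector. To keep all outcomes in $C$, we add an auxiliary vector of $C$ before each step. A potential function bounds the total amount added.

Assume for now that $k\ge1$. Let $\mathbf d_j$ be the columns of $\mathbf D$, and let $|\cdot|$ be the Euclidean norm. For $\mathbf w\in\mathbb R^N_+$ and invertible $k\times k$ matrices $\mathbf G$, define

$$F(\mathbf w,\mathbf G)=\sum_jw_j|\mathbf G\mathbf d_j|-\ln|\det\mathbf G|,\qquad\Phi(\mathbf w)=\inf_{\mathbf G}F(\mathbf w,\mathbf G).$$

The function $\Phi$ is concave, nondecreasing and upper semicontinuous. Rescaling $\mathbf G$ gives

$$\Phi(\theta\mathbf w)=\Phi(\mathbf w)+k\ln\theta\qquad(\theta>0).\tag{5}$$

If the $\mathbf d_j$ with $w_j>0$ do not span $\mathbb R^k$, then $\Phi(\mathbf w)=-\infty$. If they do, the sum in $F$ is a norm of $\mathbf G$. In that case $F(\mathbf w,\cdot)$ has compact sublevel sets, and the infimum is attained.

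**Lemma 2** *Let $\mathbf G$ minimize $F(\mathbf w,\cdot)$. Put $\mu_j=|\mathbf G\mathbf d_j|$, $c_j=w_j\mu_j$ and $\mathbf v_j=\mathbf G\mathbf d_j/\mu_j$, with $\mathbf v_j=\mathbf 0$ if $\mathbf d_j=\mathbf 0$. Then the $\mu_j$ do not depend on the minimizer,*

$$\sum_jc_j\mathbf v_j\mathbf v_j^T=\mathbf I,\tag{6}$$

*and for every $\mathbf w'\ge\mathbf 0$*

$$\Phi(\mathbf w')\ge\Phi(\mathbf w)+\ln\det\Big(\sum_jw'_j\mu_j\mathbf v_j\mathbf v_j^T\Big).\tag{7}$$

**Proof.** Differentiating $F(\mathbf w,(\mathbf I+\varepsilon\mathbf X)\mathbf G)$ at $\varepsilon=0$, for arbitrary $\mathbf X$, gives (6). Taking traces gives $\Phi(\mathbf w)=k-\ln|\det\mathbf G|$.

Let $\mathbf H$ be the matrix in (7). Every invertible $\mathbf G'$ equals $\mathbf O\mathbf R\mathbf G$ with $\mathbf O$ orthogonal and $\mathbf R$ symmetric positive definite. Since $|\mathbf R\mathbf v_j|\ge\mathbf v_j^T\mathbf R\mathbf v_j$,

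$$F(\mathbf w',\mathbf G')+\ln|\det\mathbf G|\ \ge\ \operatorname{tr}(\mathbf R\mathbf H)-\ln\det\mathbf R\ \ge\ k+\ln\det\mathbf H .$$

This is (7). For $\mathbf w'=\mathbf w$ we have $\mathbf H=\mathbf I$, and equality forces $\mathbf R=\mathbf I$. Hence the $\mu_j$ are unique. □

We also need the following inequality. If $\sum_l\mathbf y_l\mathbf y_l^T=\mathbf I$ and $h_l\ge0$, then

$$\ln\det\Big(\sum_lh_l\mathbf y_l\mathbf y_l^T\Big)\ge\sum_l|\mathbf y_l|^2\ln h_l,\tag{8}$$

where terms with $\mathbf y_l=\mathbf 0$ are omitted. Indeed, the eigenvalue belonging to a unit eigenvector $\mathbf e$ is the weighted mean $\sum_l(\mathbf e^T\mathbf y_l)^2h_l$. Apply the concavity of the logarithm and sum over an orthonormal eigenbasis.

The next lemma describes one step of the process.

**Lemma 3** *Let $(\eta,\delta)$ be $(1,1)$ or $(\frac12,0)$, and let $\mathbf w\in C$. The function $\mathbf z\mapsto\Phi(\mathbf w+\mathbf z)-\eta\ell(\mathbf z)$ attains a finite maximum on $C$. Let $\mathbf z$ be a maximizer and put $\mathbf w^+=\mathbf w+\mathbf z$. Then there exist $\nu_j>0$ and $\mathbf w^j\in C$, for $j=1,\dots,N$, such that*

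$$\Phi(\mathbf w^j)\ge\Phi(\mathbf w^+)-\delta\tag{9}$$

*and, for every $\mathbf y\in C$ with $\ell(\mathbf y)=1$,*

$$\sum_j\nu_jy_j=1,\qquad\sum_j\nu_jy_j\,\mathbf w^j=\mathbf w^++\mathbf y.\tag{10}$$

**Proof.** The function $\Phi$ is finite at strictly positive vectors. It is bounded above on the compact set $C\cap\{\ell=1\}$, so by (5) it grows at most logarithmically in $\ell$. Upper semicontinuity then gives a maximizer. Let $\mathbf G,\mu_j,c_j,\mathbf v_j$ be as in Lemma 2, for the point $\mathbf w^+$.

*The weights.* Take $\mathbf y\in C$ and $\varepsilon>0$, and let $\mathbf G_\varepsilon$ minimize $F(\mathbf w^++\varepsilon\mathbf y,\cdot)$. Since $\mathbf z$ is a maximizer,

$$F(\mathbf w^+,\mathbf G_\varepsilon)+\varepsilon\sum_jy_j|\mathbf G_\varepsilon\mathbf d_j|=\Phi(\mathbf w^++\varepsilon\mathbf y)\le\Phi(\mathbf w^+)+\varepsilon\eta\ell(\mathbf y).$$

Hence $\sum_jy_j|\mathbf G_\varepsilon\mathbf d_j|\le\eta\ell(\mathbf y)$. Moreover, as $\varepsilon\to0$ the matrices $\mathbf G_\varepsilon$ stay in a compact set, and their limit points minimize $F(\mathbf w^+,\cdot)$. By the uniqueness of the $\mu_j$,

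$$\sum_j\mu_jy_j\le\eta\,\ell(\mathbf y)\qquad\forall\,\mathbf y\in C .$$

By Farkas' lemma there are $\nu_j\ge\mu_j/\eta$ with $\ell(\mathbf y)=\sum_j\nu_jy_j$ on $L$. If $\mu_j=0$, then $\mathbf e_j\in C$ and $\nu_j=\ell(\mathbf e_j)$. So all $\nu_j$ are positive.

*The outcomes.* Define

$$\mathbf h^j=\mathbf e_j-\sum_lw^+_l\,(\mathbf v_l^T\mathbf G\mathbf d_j)\,\mathbf e_l,\qquad\mathbf w^j=\mathbf w^++\mathbf h^j/\nu_j .$$

By (6), $\mathbf G\mathbf D\mathbf h^j=\mathbf 0$, so $\mathbf h^j\in L$. For $\mathbf y\in L$ we have $\sum_jy_j\mathbf d_j=\mathbf 0$, and therefore $\sum_jy_j\mathbf h^j=\mathbf y$. This proves (10).

If $\mathbf d_j=\mathbf 0$, then $\mathbf w^j\ge\mathbf w^+$, so $\mathbf w^j\in C$ and (9) holds. Otherwise $\mathbf w^j$ lies on the segment from $\mathbf w^+$ to

$$\mathbf w'=\mathbf w^++\frac{\eta}{\mu_j}\mathbf h^j=\sum_lw^+_l(1-\eta\alpha_l)\mathbf e_l+\frac\eta{\mu_j}\mathbf e_j,\qquad\alpha_l=\mathbf v_l^T\mathbf v_j .$$

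Since $|\alpha_l|\le1$, both $\mathbf w'$ and $\mathbf w^j$ lie in $C$. By concavity and (7), it remains to show $\ln\det\mathbf H\ge-\delta$, where

$$\mathbf H=\sum_lc_l(1-\eta\alpha_l)\mathbf v_l\mathbf v_l^T+\eta\,\mathbf v_j\mathbf v_j^T .$$

From $\mathbf D\mathbf w^+=\mathbf 0$ and (6) we have

$$\sum_lc_l\alpha_l=0,\qquad\sum_lc_l\alpha_l^2=1.\tag{11}$$

*The case $\eta=1$.* The matrix $\mathbf H_0=\mathbf H-\mathbf v_j\mathbf v_j^T$ is positive semidefinite. Let $\mathbf H_1$ be its compression to $\mathbf v_j^\perp$. Then $\det\mathbf H=\det\mathbf H_0+\det\mathbf H_1\ge\det\mathbf H_1$, where an empty determinant equals 1. Apply (8) to the projections of the vectors $\sqrt{c_l}\,\mathbf v_l$ on $\mathbf v_j^\perp$. Using $(1-\alpha)\ln(1-\alpha)\ge-\alpha$ and (11), we get

$$\ln\det\mathbf H\ge\sum_lc_l(1-\alpha_l^2)\ln(1-\alpha_l)\ge-\sum_lc_l(1+\alpha_l)\alpha_l=-1 .$$

*The case $\eta=\frac12$.* Put $\mathbf M=\mathbf I+\frac12\mathbf v_j\mathbf v_j^T$. Apply (8) to the vectors $\sqrt{c_l}\,\mathbf M^{-1/2}\mathbf v_l$, with coefficients $1-\alpha_l/2$, together with $\mathbf M^{-1/2}\mathbf v_j/\sqrt2$, with coefficient 1. This gives

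$$\ln\det\mathbf H\ge\ln\frac32+\sum_lc_l\Big(1-\frac{\alpha_l^2}3\Big)\ln\Big(1-\frac{\alpha_l}2\Big).$$

For $|\alpha|\le1$ we have $\ln(1-\alpha/2)\ge-\alpha/2-\alpha^2/4$, and

$$\Big(1-\frac{\alpha^2}3\Big)\Big(-\frac\alpha2-\frac{\alpha^2}4\Big)=-\frac\alpha2-\frac{\alpha^2}3+\frac{\alpha^2(1+\alpha)^2}{12}.$$

By (11), $\ln\det\mathbf H\ge\ln\frac32-\frac13>0$. □

**Proof of Theorem 1.** We may assume $B_1>0$ and apply Lemma 1. By property 3,

$$(\pi\tau(\mathbf x),\beta)\in\mathcal H_t\quad\Longrightarrow\quad B_t\le\beta.\tag{12}$$

If $k=0$, then $C=\mathbb R^N_+$. By property 2 and (3),

$$(\pi\tau(\mathbf x),S)=\sum_j\tau_j(\mathbf x)\,(\pi\mathbf e_j,\,S\ell(\mathbf e_j))\in\mathcal H_1,$$

so $B_t\le S$. This covers $K=1$. From now on let $k\ge1$.

Fix one of the pairs $(\eta,\delta)$. We build an $N$-ary tree of depth $t$ whose nodes carry vectors of $C$. The root carries $\mathbf 0$. At a node carrying $\mathbf w$ we apply Lemma 3. The $j$-th child carries $\mathbf w^j$, and the edge leading to it is labelled by the affine function $\nu_j\tau_j(\mathbf x)$, which is nonnegative on $P$.

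For a leaf $\omega$, let $\mathbf w_\omega$ be its vector. Let $p_\omega(\mathbf x)$ be the product of the $t$ labels on its path, and let $\mathbf z_\omega\in C$ be the sum of the $t$ maximizers $\mathbf z$ used along that path. Applying (10) level by level, we obtain for $\mathbf x\in P$

$$\sum_\omega p_\omega(\mathbf x)=1,\qquad\sum_\omega p_\omega(\mathbf x)(\mathbf w_\omega-\mathbf z_\omega)=t\,\tau(\mathbf x).$$

Put

$$\mathbf q_\omega=\frac{\pi(\mathbf w_\omega-\mathbf z_\omega)}t,\qquad\lambda_\omega=\frac{\ell(\mathbf w_\omega-\mathbf z_\omega)}t,\qquad\zeta_\omega=\frac{\ell(\mathbf z_\omega)}t .$$

Then

$$\sum_\omega p_\omega(\mathbf x)\,\mathbf q_\omega=\pi\tau(\mathbf x),\qquad\sum_\omega p_\omega(\mathbf x)\,\lambda_\omega=1,\tag{13}$$

and property 2 gives

$$g(\mathbf q_\omega)\le S\lambda_\omega+(S+S^-)\,\zeta_\omega.\tag{14}$$

First take $t=1$ and $\eta=1$. The only vector added is a maximizer of $\Phi-\ell$ on $C$, and by (5) it satisfies $\ell(\mathbf z)=k$. So $\zeta_\omega=k$ at every leaf. Let $r_\omega$ be the right-hand side of (14). By (3), the map $\sum_\omega p_\omega(\mathbf x)(\mathbf q_\omega,r_\omega)$ lies in $\mathcal H_1$. Now (12) and (13) give $B_1\le S+k(S+S^-)$. Since $B_t\le B_1$, this proves the bound with the first term of $\rho$, for every $t$.

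Now let $t$ be arbitrary, and put $\Phi^*=\max_C(\Phi-\eta\ell)$. Along a path, consider $\Phi$ of the current vector minus $\eta\ell$ of the sum of the maximizers added so far. After the addition at the root, this quantity equals $\Phi^*$. Later additions do not decrease it, because $\mathbf z=\mathbf 0$ is admissible. By (9), each passage to a child decreases it by at most $\delta$. Therefore

$$\Phi(\mathbf w_\omega)-\eta\ell(\mathbf z_\omega)\ge\Phi^*-\delta t .$$

For any $\xi>0$, the definition of $\Phi^*$ at the point $\mathbf w_\omega/(1+\xi)$ and (5) give

$$\Phi(\mathbf w_\omega)-k\ln(1+\xi)-\frac{\eta\,\ell(\mathbf w_\omega)}{1+\xi}\le\Phi^* .$$

Combine the two inequalities, using $\ell(\mathbf w_\omega)=t(\lambda_\omega+\zeta_\omega)$ and $k/t\le a$. The result is

$$\zeta_\omega\le\frac{\lambda_\omega}\xi+\frac{1+\xi}{\eta\,\xi}\,\big[\delta+a\ln(1+\xi)\big].$$

Substitute this bound into (14), and call the resulting right-hand side $r_\omega$. It is the same affine function of $\lambda_\omega$ at every leaf. By (13), the sum $\sum_\omega p_\omega(\mathbf x)r_\omega$ is therefore constant on $P$. From (3) and (12) we conclude that

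$$B_t\le S+(S+S^-)\left\{\frac1\xi+\frac{1+\xi}{\eta\,\xi}\,\big[\delta+a\ln(1+\xi)\big]\right\}.$$

For $(\eta,\delta)=(1,1)$, use $(1+\xi)\ln(1+\xi)\le\xi+\xi^2/2$. The expression in braces is then at most $1+a+2/\xi+a\xi/2$, which equals $(1+\sqrt a)^2$ at $\xi=2/\sqrt a$. For $(\eta,\delta)=(\frac12,0)$, the choice $\xi=1/(2a)$ gives the third term of $\rho$. □

The case $k=0$ contains the equivalence of [8]. Suppose that every $s(\mathbf e_j)$ is finite, and that $\mathbf U=\mathbf u^T$ has $S(\mathbf U)<\infty$. Then $\mathbf u^T\mathbf A>\mathbf 0$, and $\mathbf u^T\mathbf b>0$ because $P\neq\{\mathbf 0\}$. So $P_{\mathbf U}$ is a simplex, and the nonzero directions $\pi\mathbf e_j$ are the coordinate vectors. Property 2 reads

$$1/s(\mathbf e_j)\le S(\mathbf U)\,(\mathbf u^T\mathbf A)_j/\mathbf u^T\mathbf b,$$

whence $T\le S(\mathbf U)$. Conversely, an optimal dual solution of the linear program defining $T$ gives $S(\mathbf U)\le T$.

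For two classes of objectives the quantity $S^-$ can be eliminated, whether or not the extensions are finite.

**Corollary 1** *If $f$ is a seminorm, then $B_t\le[1+2\rho(K,t)]\,S_K$. In particular,*

$$B_1\le(2K-1)S_K,\qquad B_t\le\Big(\frac{2K}t+7\sqrt{\frac Kt}\Big)S_K\quad(t\le K).$$

*If $f$ is nondecreasing in each variable, then $B_t\le[1+\rho(K,t)]\,S_K$.*

**Proof.** In the first case $S^-(\mathbf U)=S(\mathbf U)$. In the second, $g(-\mathbf x)=0$ for $\mathbf x\ge\mathbf 0$, so $S^-(\mathbf U)=0$. Apply Theorem 1 and take the infimum over $\mathbf U$. □

### The case of arbitrary bounds based on $\gamma$-extensions

A feasible solution of (2) depends on $f$ only through at most $(n+m+1)^t$ extensions. We now show that no other use of so few extensions does essentially better.

**Theorem 2** *Fix integers $K\ge t\ge1$ and reals $\kappa,\varepsilon>0$. There is $c>0$ such that, for every integer $h\ge2$, some instance of (1) with $n=K(h-1)+1$, $m=K$, $\gamma=1$ and $f=g$ has the following properties.*

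1. *The extensions along all nonzero directions are finite, $S_K=S(\mathbf I)=1$, and $S^-(\mathbf I)=\kappa$.*
2. *For any set of fewer than $c\,n^{t+1}$ directions, some sublinear $g'\ge g$ agrees with $g$ along all of them and satisfies*

$$\max_Pg'\ge\frac{1+(K/t-1)(1+\kappa)}{1+\varepsilon}.$$

*If $\kappa=1$, then $g$ is a norm and $g'$ can be chosen to be a norm.*

**Proof.** Take variables $x_{1j}$ for $j\le h$, and $x_{ij}$ for $2\le i\le K$ and $j\le h-1$. Write $\Sigma(\mathbf x)=\sum_jx_{1j}$, and define $P$ by

$$\Sigma(\mathbf x)\le1,\qquad\sum_{j<h}x_{ij}\le\Sigma(\mathbf x)\quad(2\le i\le K),\qquad\mathbf x\ge\mathbf 0 .$$

For $i\ge2$, denote the slack of the $i$-th constraint by $x_{ih}$. This identifies $\mathbb R^n$ with the $K\times h$ matrices having equal row sums. The facet $E=P\cap\{\Sigma=1\}$ consists of the row-stochastic matrices, and $P=\operatorname{conv}(\{\mathbf 0\}\cup E)$. Each vertex of $E$ has a single 1 in each row.

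Let $g$ be the gauge of $\operatorname{conv}(E\cup(-E/\kappa))$. This polytope has $\mathbf 0$ in its interior, and $-1/\kappa\le\Sigma\le1$ on it. Hence $g=1$ on $E$ and $g=\kappa$ on $-E$, which gives property 1.

Choose $\iota\in\{1,\dots,h\}^K$ uniformly at random, and define the linear function

$$\psi_\iota(\mathbf x)=\frac{1+\kappa}t\sum_{i=1}^Kx_{i\iota_i}-\kappa\,\Sigma(\mathbf x).$$

On $-E/\kappa$ we have $\psi_\iota\le1$. At a vertex of $E$ we have $\psi_\iota\le(1+\kappa)K$. We even have $\psi_\iota\le1$ there, unless the vertex agrees with $\iota$ in more than $t$ rows. For a fixed vertex, that event has probability at most $2^Kh^{-t-1}$.

By convexity, the expectation of $\max\{0,\psi_\iota(\mathbf q)-1\}$ is at most $(1+\kappa)K2^Kh^{-t-1}$ whenever $g(\mathbf q)\le1$. Markov's inequality and homogeneity give, for every $\mathbf q$,

$$\Pr\big[\psi_\iota(\mathbf q)>(1+\varepsilon)g(\mathbf q)\big]\le\frac{(1+\kappa)K2^K}{\varepsilon\,h^{t+1}} .$$

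Put $c=\varepsilon/\big((1+\kappa)2^{K+1}K^{t+2}\big)$. Since $n\le Kh$, a union bound yields an $\iota$ such that $\psi_\iota\le(1+\varepsilon)g$ along all the given directions and their opposites. Take

$$g'=\max\{g,\ \psi_\iota/(1+\varepsilon)\},$$

with $|\psi_\iota|$ in place of $\psi_\iota$ if $\kappa=1$. Then $g'=g$ along the given directions. At the vertex of $E$ determined by $\iota$,

$$\psi_\iota=(1+\kappa)K/t-\kappa=1+(K/t-1)(1+\kappa).\qquad\square$$

Any bound deduced only from the extensions along the given directions must also be valid for $g'$. This applies to (2) for large $h$, because $(n+K+1)^t<c\,n^{t+1}$. Hence, for $t\le K$, the constant $\rho(K,t)$ in Theorem 1 cannot be replaced by a number below $K/t-1$, whatever positive value the ratio $S^-/S$ takes.

Letting $\kappa\to\infty$ shows that, for $t<K$, no estimate of $B_t$ in terms of $K$, $t$ and $S(\mathbf U)$ alone holds for all convex objectives. Taking $\kappa=1$ gives the lower bound $2K/t-1$ for norms.

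## Conclusions

The relation between concavity cuts and the surrogate dual extends to any number $K$ of surrogate constraints, with constants that do not depend on the size of the problem. For linear cuts, the best constant in Theorem 1 is exactly $K-1$, which gives the factor $2K-1$ for seminorms. For cuts of order $1<t\le K$, the best constant lies between $K/t-1$ and $(1+\sqrt{(K-1)/t})^2$. These estimates agree asymptotically as $K/t\to\infty$; we have not determined the exact constant for $t>1$.
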